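\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\ind}{\mathds{1}}

\title{Cure rates under private failure indicators:\\ minimax rates on the whole follow-up and the exact cost of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When failure indicators are $\alpha$-locally private, a survival function can be estimated at the usual rate, with $n$ replaced by $n\alpha^2$, as long as a positive fraction of the population remains at risk. We show that this rule fails for the final plateau of the curve, that is, for the cure rate. We determine the minimax risk on the whole follow-up, up to constants, for every sample size, every local privacy constraint on the indicators and general tail behaviour. Any fixed $\alpha$ changes the exponent of the rate. Under R\'enyi label privacy, the exponent moves continuously from its non-private to its private value as the order goes from $1$ to $2$. Without covariates, privacy also creates a logarithmic cost of adaptation to the tail, and we find its exact constant under $\alpha$-local privacy.
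\end{abstract}

\noindent{\bf Key Words:} cure rate; local differential privacy; R\'enyi privacy; right-censoring; sharp adaptation.

\section{Introduction}
Many clinical studies are run to learn what fraction of patients never relapse. This fraction, the cure rate, is the height of the final plateau of the survival curve. The evidence for a plateau is a long run of censored observations at the end of the study, so it is carried by the failure indicators, which are also among the most sensitive entries of a database. Eg\'ea and Escobar-Bach \cite{EEB} proposed to publish the observation time $Y$ and the covariate $X$, and to replace the indicator $\delta$ by a random output $Z$ such that
\begin{equation}\label{eq:ldp}
\P(Z\in\cdot\,|\,\delta=b)\le e^\alpha\,\P(Z\in\cdot\,|\,\delta=b'),\qquad b,b'\in\{0,1\}.
\end{equation}
For $d$ covariates and smoothness $\beta$, they obtained the rate $(n\alpha^2)^{-\beta/(2\beta+d)}$ on time intervals at whose end a positive fraction of the population is still at risk. The cure rate lies beyond every such interval. Without privacy, a censored individual adds no jump to the Nelson--Aalen estimator. Under \eqref{eq:ldp} every individual adds one, and the last individuals have the largest weights. We ask how much of the plateau survives.

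Later work on private survival estimation keeps the same restriction on the time interval. This is the case for the federated minimax theory of \cite{HY} and for the deconvolution estimator of \cite{XCF}, where the times are also perturbed. For bounded labels in regression and classification, local label privacy likewise amounts to replacing $n$ by $n\alpha^2$ \cite{Zhao}. Without privacy, the end of the follow-up is a classical subject. The Kaplan--Meier estimator has rate $n^{-1/2}$ on the whole line under an integral condition \cite{Gill}, and slower rates are described in \cite{CL}. Its last value is the standard estimator of the cure rate \cite{MZ}; see \cite{XP} for covariates and \cite{MRSZ} for a survey. We know of no earlier risk bound for the cure rate under privacy. The difficulty that we meet, privacy noise hiding small probabilities, also arises for functionals of discrete distributions \cite{Iss}.

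In this paper, we find the minimax risk for the conditional cure rate and for the conditional survival function on the whole half-line. The privacy constraint enters through a single function, the largest Fisher information that an admissible channel retains about a rare failure. To give an example, suppose that the probability of being uncensored decays like the $\kappa$-th power of the fraction still at risk. Apart from a logarithm when the two arguments of the maximum are equal, the rate is
\[
n^{-1/(\max\{2,\;g+1/\kappa\}+d/\beta)},
\]
where $g=1$ without privacy, $g=\min(\gamma,2)$ under R\'enyi label privacy of order $\gamma$, and $g=2$ under \eqref{eq:ldp}. Thus \eqref{eq:ldp} costs a power of $n$ for every fixed $\alpha$, and the two privacy notions used in \cite{EEB} can have different exponents. For the model without covariates, we then construct procedures that do not know $\kappa$. They lose a logarithm, which is unavoidable under privacy and absent without it. Under \eqref{eq:ldp} our procedure attains the optimal constant.

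Several of our tools are borrowed. Matching a linear estimator with a two-point bound goes back to \cite{DL}, and to \cite{RS} under local privacy. The adaptive lower bounds follow the scheme of \cite{Lep,BL,LS}. Our adaptive estimators maximize lower confidence bounds, as in \cite{MR}, and these bounds come from product martingales, as in \cite{WR}.

\section{Model}
\subsection{Notations and estimators}
The survival time $T\in(0,\infty]$ and the censoring time $C$ are independent given $X\in\R^d$, and have locally integrable hazard rates $\lambda_T(t|x)$ and $\lambda_C(t|x)$. The value $d=0$ means that there is no covariate. Set $Y=T\wedge C$, $\delta=\ind_{\{T\le C\}}$ and $\lambda_Y=\lambda_T+\lambda_C$. We write $\Lambda_T,\Lambda_Y$ for the cumulative hazards, and
\[
F_T=1-e^{-\Lambda_T},\qquad \Hb=e^{-\Lambda_Y},\qquad p(t,x)=\P(\delta=1|Y=t,X=x)=\frac{\lambda_T(t|x)}{\lambda_Y(t|x)},
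\]
with $0/0=0$. We assume that $Y$ is finite, so that $\Hb(Y|X)$ is uniform on $(0,1)$ given $X$. The cure rate at a fixed position $x$ is $1-F_T(\infty|x)$. The norm $\|\cdot\|_\infty$ is the supremum over $t\in[0,\infty]$.

Let $(Y_i,\delta_i,X_i)_{i\le n}$ be an i.i.d.\ sample. We call $(Y_i,X_i)_{i\le n}$ the public data. For a bandwidth $h$, define
\[
W=\{i:\|X_i-x\|\le h\},\qquad R(t)=\#\{i\in W:Y_i\ge t\},\qquad R_i=R(Y_i).
\]
We call $R_i$ the rank of $i\in W$. Ranks are almost surely distinct, and the last observation has rank $1$. Suppose that the output $Z$ of the individual of rank $k$ is decoded by a function $\psi_k$ with $\E[\psi_k(Z)|\delta]=\delta$. We use a local Nelson--Aalen estimator, stopped when fewer than $k_*$ individuals remain:
\begin{equation}\label{eq:est}
\widehat\Lambda_n(t|x)=\sum_{i\in W}\ind_{\{Y_i\le t,\;R_i\ge k_*\}}\frac{\psi_{R_i}(Z_i)}{R_i},\qquad \widehat F_n=1-\exp\big(-\max(\widehat\Lambda_n,0)\big).
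\end{equation}

\subsection{Assumptions}
Fix $\beta\in(0,1]$ and $L\ge2$. An \emph{envelope} is a non-decreasing function $\pi:(0,\infty)\to[0,1/2]$, equal to $1/2$ on $[1/2,\infty)$, such that
\begin{equation}\label{eq:env}
B(u):=\int_0^u\pi(s)\frac{ds}{s}\le\frac{L}{\log(e/u)},\qquad 0<u\le1.
\end{equation}
Let $\mathcal P_\pi$ be the set of laws that satisfy the following conditions for all $t\ge0$, $h\in(0,1]$ and $\|x'-x\|\le1$.
\begin{itemize}
\item $(\mathcal H.1)$: $\P(\|X-x\|\le h)\ge h^d/L$.
\item $(\mathcal H.2)$: $|\lambda_T(t|x')-\lambda_T(t|x)|\le\Psi(t)\|x'-x\|^\beta$, for some function $\Psi$ with $\int_0^\infty\Psi\le L$.
\item $(\mathcal H.3)$: $|\Lambda_Y(t|x')-\Lambda_Y(t|x)|\le L\|x'-x\|^\beta\,(1+\Lambda_Y(t|x))$.
\item $(\mathcal H.4)$: $p(t,x')\le L\,\pi(\Hb(t|x'))$.
\end{itemize}
The first three conditions are void when $d=0$. The last one says that failures become rare among the late observations. By the change of variable $s=\Hb(t|x)$, it gives
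\begin{equation}\label{eq:tail}
\int_0^\infty\ind_{\{\Hb(t|x)\le u\}}\lambda_T(t|x)\,dt\le LB(u).
\end{equation}
Our main example is $\pi_\kappa(u)=\frac12\min(1,2u)^\kappa$ with $\kappa>0$, which is an envelope for $L$ large enough. If $\pi$ vanishes near $0$, failures stop while a known positive fraction is at risk, and we are back in the situation of \cite{EEB}.

\section{Local differential privacy}
A \emph{channel} is a pair $Q=(Q_0,Q_1)$ of probability measures on a standard Borel space, $Q_b$ being the law of $Z$ given $\delta=b$. A \emph{privacy constraint} is any set $\Q$ of channels that contains one with $Q_0\ne Q_1$. In a \emph{$\Q$-mechanism}, each individual answers once, in an order that may depend on the public data. Each channel is chosen in $\Q$ as a measurable function of all the public data and of the earlier outputs.

We single out three constraints. The set $\Q_\infty$ contains all channels and imposes no privacy. The set $\Q_\alpha$ is defined by \eqref{eq:ldp}. For $\gamma>1$, the set $\Q_{\gamma,\varepsilon}$ expresses R\'enyi label privacy \cite{Mir,EEB}:
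\[
D_\gamma(Q_b\|Q_{b'}):=\frac1{\gamma-1}\log\int\Big(\frac{dQ_b}{dQ_{b'}}\Big)^\gamma dQ_{b'}\le\varepsilon,\qquad b,b'\in\{0,1\},
\]
where the divergence is infinite if the density does not exist.

For $a\in[0,1]$, let $Q_a=(1-a)Q_0+aQ_1$, with density $q_a$ with respect to $Q_0+Q_1$. For $0<a\le1/2$, put
\[
I_Q(a)=\int\frac{(q_1-q_0)^2}{q_a},\qquad I(a)=\sup_{Q\in\Q}I_Q(a),\qquad \psi_{Q,a}=a+\frac{q_1-q_0}{I_Q(a)\,q_a}.
\]

\begin{lem}\label{lem:info}
Let $0<a\le a'\le1/2$ and $p\in[0,1]$.
\begin{itemize}
\item[(i)] $0<I(a)\le2/a$, \ $aI(a)\le a'I(a')$ \ and \ $I(a')\le2I(a)$.
\item[(ii)] $D_{\rm kl}(Q_p\|Q_a)\le(p-a)^2I_Q(a)$.
\item[(iii)] If $Q_0\ne Q_1$, then $\psi_{Q,a}$ is bounded and $\int\psi_{Q,a}\,dQ_p=p$. If also $p\le La$, then $\int\psi_{Q,a}^2\,dQ_p\le2L/I_Q(a)$.
\end{itemize}
\end{lem}

Let $\mathrm{RR}(\tau,\eta)$ be the channel that returns a blank symbol with probability $1-\eta$, and otherwise returns $\delta$ flipped with probability $\tau$.

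\begin{lem}\label{lem:examples}
Let $0<a\le1/2$ and $v_\alpha=e^\alpha/(e^\alpha-1)^2$, with $v_\infty=0$.
\begin{itemize}
\item[(i)] For $\Q_\alpha$ with $0<\alpha\le\infty$, we have $1/I(a)=v_\alpha+a(1-a)$. The supremum is attained by randomized response, that is, by $\mathrm{RR}(1/(1+e^\alpha),1)$.
\item[(ii)] For $\Q_{\gamma,\varepsilon}$ with $0<\varepsilon\le1$ and $g=\gamma\wedge2$, we have $I(a)\asymp\varepsilon a^{g-2}$, with constants depending only on $\gamma$. This order is attained by $\mathrm{RR}(\tau,(g-1)\varepsilon\tau^{\gamma-1})$, where $\tau=a/2$ if $\gamma<2$ and $\tau=1/4$ otherwise.
\end{itemize}
\end{lem}

These one-bit computations are only tools here. Part (i) is the known extremality of randomized response \cite{KOV}. That R\'enyi orders $\gamma\ge2$ behave like pure privacy is familiar from \cite{DR}. For optimal R\'enyi channels, their dependence on the order and the use of thinning, see \cite{Shv} and the references there.

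\section{Risk optimization}
Let $u_\pi=\inf\{u:\pi(u)>0\}$ and define
\[
V(u)=\int_u^1\frac{ds}{s^2I(\pi(s))},\qquad u_\pi<u\le1.
\]
If we stop when a fraction $u$ is at risk, $B(u)$ measures the bias and $V(u)$ the variance per observation. On $(u_\pi,1]$, the function $B$ increases continuously from $0$ and $V$ decreases continuously to $0$. There is therefore a unique $u_n\in(u_\pi,1)$ such that
\begin{equation}\label{eq:rate}
nB(u_n)^{2+d/\beta}=V(u_n),\qquad\text{and we set}\quad r_n=B(u_n).
\end{equation}

\textbf{Minimax risk}: the number $r_n$ is a lower bound for the cure rate alone.

\begin{theorem}\label{th:lower}
For every envelope $\pi$, constraint $\Q$ and $n\ge1$, every $\Q$-mechanism and every estimator $\widetilde F_n$ satisfy
\[
\sup_{P\in\mathcal P_\pi}\E\big|\widetilde F_n(\infty|x)-F_T(\infty|x)\big|\ge\frac{e^{-L}}7\,r_n.
\]
\end{theorem}

\textbf{Estimator's risk}: the same rate is attained for the whole curve. Put $c_1=e^{-L}L^{-1-d/\beta}$, $A=4e^L/c_1$ and
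\[
h=\Big(\frac{r_n}L\Big)^{1/\beta},\quad m=nr_n^{d/\beta},\quad u_*=\max\Big\{u_n,\frac1{mr_n}\Big\},\quad k_*=\Big\lceil\frac{c_1mu_*}4\Big\rceil,\quad a_k=\pi\Big(\frac{Ak}m\Big).
\]
Since $Ak_*/m\ge u_n$, we have $a_k>0$ for $k\ge k_*$. The individual of rank $k\ge k_*$ uses a channel $Q^{(k)}\in\Q$ with $I_{Q^{(k)}}(a_k)\ge I(a_k)/2$, decoded by $\psi_k=\psi_{Q^{(k)},a_k}$. The other outputs are not used.

\begin{theorem}\label{th:upper}
There is a constant $D$, depending only on $L$ and $d/\beta$, such that for every $\pi$, $\Q$ and $n\ge1$,
\[
\sup_{P\in\mathcal P_\pi}\E\big\|\widehat F_n(\cdot|x)-F_T(\cdot|x)\big\|_\infty^2\le D\,r_n^2.
\]
\end{theorem}

Under $\Q_\alpha$, everyone may use randomized response, so that one release serves all $x$, $\beta$ and $\pi$. The two theorems tell us exactly when the usual rate extends to the plateau.

\begin{cor}\label{cor:test}
Fix $\Q$ and $\pi$. Then $r_n=O(n^{-\beta/(2\beta+d)})$ if and only if
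\begin{equation}\label{eq:test}
\int_{u_\pi}^1\frac{du}{u^2I(\pi(u))}<\infty.
\end{equation}
Some everywhere positive envelope satisfies \eqref{eq:test} if and only if $\sup_{Q\in\Q}D_2(Q_1\|Q_0)=\infty$.
\end{cor}

Without privacy, and for a law with $p=\pi(\Hb)$, condition \eqref{eq:test} is the classical condition $\int d\Lambda_T/\Hb<\infty$. Under $\Q_\alpha$ with $\alpha<\infty$, it fails for every positive envelope, however fast the envelope decays. For power envelopes the loss is explicit. For $g\in[1,2]$ and $N\ge2$, let
\[
\varphi_g(N)=\begin{cases}N^{-1/(2+d/\beta)}&\text{if }g+1/\kappa<2,\\ (N/\log N)^{-1/(2+d/\beta)}&\text{if }g+1/\kappa=2,\\ N^{-1/(g+1/\kappa+d/\beta)}&\text{if }g+1/\kappa>2.\end{cases}
\]

\begin{cor}\label{cor:power}
Let $\pi=\pi_\kappa$. With constants independent of $n$, $\alpha$ and $\varepsilon\le1$, and provided that the arguments below are at least $2$,
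\[
r_n\asymp\varphi_1(n)\ \text{ for }\Q_\infty,\qquad r_n\asymp\varphi_1(n)+\varphi_2(n/v_\alpha)\ \text{ for }\Q_\alpha,\qquad r_n\asymp\varphi_{\gamma\wedge2}(n\varepsilon)\ \text{ for }\Q_{\gamma,\varepsilon}.
\]
\end{cor}

For $\alpha\le1$, the private rate is $(n\alpha^2)^{-1/(2+1/\kappa+d/\beta)}$. Compared with \cite{EEB}, reaching the plateau costs as much as one more covariate of smoothness $\kappa$.

\medskip
\textbf{Adaptation}: in the rest of this section, $d=0$ and the privacy parameters are fixed. For any $\kappa,L>0$, let $\mathcal T(\kappa,L)$ be the set of laws with $p(t)\le L\Hb(t)^\kappa$ for all $t$. For a sequence of mechanisms and estimators, write
\[
\mathfrak R_n(\kappa,L)=\sup_{P\in\mathcal T(\kappa,L)}\E\big|\widetilde F_n(\infty)-F_T(\infty)\big|.
\]
We call the sequence \emph{nearly adaptive} if it attains all the exponents of Corollary \ref{cor:power}, that is, if
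\[
\mathfrak R_n(\kappa,1)\le n^{-1/\max\{2,\,g+1/\kappa\}+o(1)}\qquad\text{for every }\kappa>0.
\]
Here $g=2$ for $\Q_\alpha$ and $g=\gamma\wedge2$ for $\Q_{\gamma,\varepsilon}$. Without privacy, adaptation is free: the ordinary Nelson--Aalen estimator has expected error $O(\varphi_1(n))$ on every $\mathcal T(\kappa,L)$, as we check after Lemma \ref{lem:order}. This is no longer true with private indicators.

\begin{theorem}\label{th:sharp}
Fix $\alpha\in(0,\infty)$ and let
\[
\rho_n(\kappa,L)=\frac{\kappa+1}\kappa\,L^{\frac1{2\kappa+1}}\left(\frac{v_\alpha\log n}{2(\kappa+1)\,n}\right)^{\frac\kappa{2\kappa+1}}.
\]
\begin{itemize}
\item[(i)] Under randomized response, there is an estimator $F_n^*$, depending on neither $\kappa$ nor $L$, such that for all $\kappa,L>0$,
\[
\sup_{P\in\mathcal T(\kappa,L)}\E\|F_n^*-F_T\|_\infty\le(1+o(1))\,\rho_n(\kappa,L).
\]
\item[(ii)] Every nearly adaptive sequence of $\Q_\alpha$-mechanisms and estimators has $\mathfrak R_n(\kappa,L)\ge(1-o(1))\,\rho_n(\kappa,L)$ for all $\kappa,L>0$.
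\end{itemize}
\end{theorem}

Under R\'enyi privacy of order $\gamma<2$, the channels of Theorem \ref{th:upper} depend on $\kappa$, so the mechanism must adapt too. This has no further cost in the rate.

\begin{theorem}\label{th:renyi}
Fix $\gamma>1$ and $\varepsilon\in(0,1]$, and let $g=\gamma\wedge2$.
\begin{itemize}
\item[(i)] There are a $\Q_{\gamma,\varepsilon}$-mechanism, whose channels depend only on $n$ and the ranks, and an estimator $F_n^*$ such that for all $\kappa,L>0$,
\[
\sup_{P\in\mathcal T(\kappa,L)}\E\|F_n^*-F_T\|_\infty\lesssim\begin{cases}(\log n/n)^{1/(g+1/\kappa)}&\text{if }g+1/\kappa>2,\\ n^{-1/2}&\text{if }g+1/\kappa<2.\end{cases}
\]
\item[(ii)] If $g+1/\kappa>2$, every nearly adaptive sequence of $\Q_{\gamma,\varepsilon}$-mechanisms and estimators has $\mathfrak R_n(\kappa,L)\gtrsim(\log n/n)^{1/(g+1/\kappa)}$.
\end{itemize}
\end{theorem}

Since the classes decrease with $\kappa$, the procedures in both theorems are nearly adaptive. We do not treat joint adaptation to $\kappa$ and $\beta$ when $d\ge1$.

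\section{Illustration}
In place of a simulation study, we work out the exponential mixture cure model. Given $X=x'$, an individual is cured with probability $c(x')$ and otherwise fails at rate $\theta_T(x')$. Censoring occurs at rate $\theta_C(x')$. Suppose that the three functions are positive and $\beta$-H\"older on the closed unit ball around $x$. Then $\Hb(t|x')\asymp e^{-\theta_C(x')t}$ and $p(t,x')\lesssim e^{-\theta_T(x')t}$. For $L$ large, the law belongs to $\mathcal P_{\pi_\kappa}$ with $\kappa=\min\theta_T/\theta_C$. Without covariates, $\kappa$ is thus the mean censoring time divided by the mean survival time of the uncured. The minimax rates over the non-parametric class $\mathcal P_{\pi_\kappa}$ are then as follows.
\begin{center}
\begin{tabular}{l|ccc}
&$\kappa=1/2$&$\kappa=3/2$&$\kappa=3$\\\hline
no privacy&$n^{-1/3}$&$n^{-1/2}$&$n^{-1/2}$\\
R\'enyi privacy of order $3/2$&$n^{-2/7}$&$n^{-6/13}$&$n^{-1/2}$\\
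$\alpha$-local privacy, or R\'enyi order at least $2$&$n^{-1/4}$&$n^{-3/8}$&$n^{-3/7}$
\end{tabular}
\end{center}
For $d=0$ and $\kappa>1$, Corollary \ref{cor:power} also shows that the rate $n^{-1/2}$ is restored under \eqref{eq:ldp} if and only if $\alpha\ge(\log n)/(2\kappa)-O(1)$.

\section{Proof}

\noindent\textbf{Proof of Lemma \ref{lem:info}}: let $s=(q_1-q_0)/q_a$. If $\delta$ is Bernoulli with mean $a$, then $s(Z)=\E[\delta-a|Z]/(a(1-a))$. Hence $s$ is bounded, and $I_Q(a)\le1/(a(1-a))$ by Jensen's inequality. As functions of $a$, $q_a/a$ is non-increasing and $q_a/(1-a)$ is non-decreasing. So $aI_Q(a)$ is non-decreasing and $(1-a)I_Q(a)$ is non-increasing, which gives (i).

Next, $q_p=q_a(1+(p-a)s)$, with $\int s\,dQ_a=0$ and $\int s^2dQ_a=I_Q(a)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives (ii). The same identities give $\int\psi_{Q,a}dQ_p=p$ and $\int\psi_{Q,a}^2dQ_a=a^2+1/I_Q(a)\le2/I_Q(a)$. Finally, $p\le La$ and $L\ge2$ imply $Q_p\le LQ_a$.\hfill\qed

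\medskip
\noindent\textbf{Proof of Lemma \ref{lem:examples}}: for $Q=\mathrm{RR}(\tau,\eta)$, direct computation gives
\begin{equation}\label{eq:rr}
\frac1{I_Q(a)}=\frac1\eta\Big(\frac{\tau(1-\tau)}{(1-2\tau)^2}+a(1-a)\Big).
\end{equation}
With the bound $I_Q(a)\le1/(a(1-a))$, this settles $\Q_\infty$. In the other cases, let $y=dQ_1/dQ_0-1$. It has mean $0$ under $Q_0$, and $I_Q(a)=\int y^2/(1+ay)\,dQ_0$.

Under $\Q_\alpha$, $y$ lies in $[e^{-\alpha}-1,e^\alpha-1]$. The integrand is convex in $y$, so the integral is largest when $y$ takes only the two extreme values. This is randomized response, and (i) follows from \eqref{eq:rr}. The same argument shows that $\int y^2dQ_0\le1/v_\alpha$.

For (ii), we have $(1+y)^g-1-gy\asymp\min(y^2,|y|^g)$ on $[-1,\infty)$. Since $D_g\le D_\gamma\le\varepsilon\le1$,
\begin{equation}\label{eq:moment}
\int\min(y^2,|y|^g)\,dQ_0\lesssim\varepsilon.
\end{equation}
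The function $y^2/(1+ay)$ is at most $2y^2$ for $|y|\le1$. It is at most $a^{g-2}y^g$ for $y>1$, because $1+ay\ge(ay)^{2-g}$. Hence $I(a)\lesssim\varepsilon a^{g-2}$. Conversely, the stated channel satisfies $e^{(\gamma-1)D_\gamma}\le1+\eta\tau^{1-\gamma}\le1+(\gamma-1)\varepsilon$ in both directions, and \eqref{eq:rr} gives its information.\hfill\qed

\subsection{Technical lemmas}
In this subsection, the individual of rank $k$ uses a deterministic channel. Let $\mathcal F_t$ be generated by all the covariates and by the records $(i,Y_i,\delta_i,Z_i)$ with $i\in W$ and $Y_i\le t$. Let $\omega$ be a predictable process with values in $[0,1]$ that vanishes when $R(t)=0$. At each rank $k$ where $\omega$ can be non-zero, we are given a bounded unbiased decoder $\psi_k$. Define
\[
\xi_i=\omega(Y_i)\frac{\psi_{R_i}(Z_i)}{R_i},\qquad \bar\lambda(t)=\frac1{R(t)}\sum_{i\in W,\,Y_i\ge t}\lambda_T(t|X_i),\qquad S^2=\E\sum_{i\in W}\xi_i^2.
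\]

\begin{lem}\label{lem:mart}
The process $M(t)=\sum_{i\in W,\,Y_i\le t}\xi_i-\int_0^t\omega\bar\lambda$ is a martingale, and $\E\|M\|_\infty^2\le4S^2$.
\end{lem}
\begin{proof}
The process $R$ is predictable, and hence so is the channel in use at time $t$. Individual $i$ therefore leaves with $\delta_i=1$ and $Z_i\in dz$ with intensity $\ind_{\{Y_i\ge t\}}\lambda_T(t|X_i)Q_1^{(R(t))}(dz)$. The same formula with $\lambda_C$ and $Q_0$ holds for $\delta_i=0$. Since $\int\psi_k\,dQ_b^{(k)}=b$, the compensator of the sum is $\int_0^t\omega\bar\lambda$. The quadratic variation of $M$ is $\sum\xi_i^2$, which is bounded. Doob's inequality completes the proof.
\end{proof}

In the next two lemmas, $d=0$ and $\omega(t)=\omega_{R(t)}$ for deterministic weights $\omega_k\in[0,1]$ with $\omega_0=0$. We put $\mathfrak b=\E\int_0^\infty(1-\omega_{R(t)})\lambda_T(t)dt$, and write $\delta_{(k)}$ for the indicator of rank $k$.

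\begin{lem}\label{lem:order}
Uniformly on $\mathcal T(\kappa,L)$,
\[
\E\,\delta_{(k)}\lesssim(k/n)^\kappa\qquad\text{and}\qquad\mathfrak b\le Ln^{-\kappa}\sum_{k=0}^n(1-\omega_k)\frac{\Gamma(k+\kappa)}{k!}.
\]
In particular, $\mathfrak b\lesssim(K/n)^\kappa$ if $\omega_k=\ind_{\{k\ge K\}}$ with $K\ge1$.
\end{lem}
\begin{proof}
At rank $k$, the variable $\Hb(Y)$ has the $\mathrm{Beta}(k,n-k+1)$ law. Its moment of order $\kappa$ is $\Gamma(k+\kappa)\,n!/(\Gamma(k)\Gamma(n+\kappa+1))$. Also, $R(t)$ is binomial with parameters $n$ and $\Hb(t)$, so
\[
\mathfrak b\le L\sum_{k=0}^n(1-\omega_k)\binom nk\int_0^1u^{k+\kappa-1}(1-u)^{n-k}du=\frac{L\,n!}{\Gamma(n+\kappa+1)}\sum_{k=0}^n(1-\omega_k)\frac{\Gamma(k+\kappa)}{k!}.
\]
It remains to use $n!/\Gamma(n+\kappa+1)\le n^{-\kappa}$ and $\Gamma(k+\kappa)/k!\sim k^{\kappa-1}$.
\end{proof}

We can now check the claim about the non-private Nelson--Aalen estimator $\sum_{Y_i\le t}\delta_i/R_i$. Take $K=\lceil n^{\kappa/(\kappa+1)}\rceil$ and $\omega_k=\ind_{\{k\ge K\}}$. The bias $\mathfrak b$ and the expected contribution of the ranks below $K$ are both $O((K/n)^\kappa)$. The other ranks have $S^2\lesssim\sum_{k=K}^n(k/n)^\kappa k^{-2}$. The expected uniform error is therefore $O(\varphi_1(n))$.

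\begin{lem}\label{lem:conf}
Let $\mu>0$, $\ell\ge0$ and $\vartheta\in[0,1)$, and suppose that $\mu\xi_i\ge-\vartheta$ for all $i$. Then
\begin{equation}\label{eq:G}
G(t)=\frac1\mu\Big(\sum_{Y_i\le t}\log(1+\mu\xi_i)-\ell\Big)
\end{equation}
satisfies
\[
\E\|(G-\Lambda_T)_+\|_\infty\le\frac{e^{-\ell}}\mu,\qquad \E\|(\Lambda_T-G)_+\|_\infty\le\mathfrak b+2S+\frac{\mu S^2}{2(1-\vartheta)}+\frac\ell\mu.
\]
\end{lem}
\begin{proof}
The stochastic exponential of $\mu M$ is $\prod_{Y_i\le t}(1+\mu\xi_i)\exp(-\mu\int_0^t\omega\lambda_T)$. It is a non-negative local martingale started at $1$, and it dominates $\exp(\mu(G-\Lambda_T)(t)+\ell)$. Ville's maximal inequality gives $\P(\sup(G-\Lambda_T)>z)\le e^{-\ell-\mu z}$. Integration over $z>0$ yields the first bound.

For $z\ge-\vartheta$ we have $\log(1+z)\ge z-z^2/(2(1-\vartheta))$. Therefore
\[
\Lambda_T(t)-G(t)\le\int_0^\infty(1-\omega)\lambda_T-M(t)+\frac\mu{2(1-\vartheta)}\sum_i\xi_i^2+\frac\ell\mu,
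\]
and the second bound follows from Lemma \ref{lem:mart}.
\end{proof}

Given a finite family $(G_j)$ of processes of the form \eqref{eq:G}, our adaptive estimator is
\begin{equation}\label{eq:star}
F_n^*=1-\exp\Big(-\max\big\{0,\max_jG_j\big\}\Big).
\end{equation}
For any fixed member $G$ of the family, Lemma \ref{lem:conf} gives
\begin{equation}\label{eq:oracle}
\E\|F_n^*-F_T\|_\infty\le\sum_j\frac{e^{-\ell_j}}{\mu_j}+\mathfrak b+2S+\frac{\mu S^2}{2(1-\vartheta)}+\frac\ell\mu,
\end{equation}
where the quantities without an index refer to $G$.

\subsection{Proof of Theorem \ref{th:upper}}
Write $r=r_n$, so that $V(u_n)=mr^2$ and $Lh^\beta=r$. By \eqref{eq:env}, $h\le1$. Implicit constants depend only on $L$ and $d/\beta$.

Lemma \ref{lem:info}(i) gives $\pi(s)\le2/I(\pi(s))$. Hence, for $u_n\le u\le1$,
\[
B(u)\le r+u\int_{u_n}^1\pi(s)\frac{ds}{s^2}\le r+2umr^2.
\]
It follows that $B(u_*\wedge1)\le3r$. If $u_*\ge3/4$, then $3r\ge B(3/4)\ge\frac12\log\frac32$, and the theorem holds because the loss is at most $1$. We assume from now on that $u_*<3/4$.

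\medskip
\noindent\textbf{Part 1}: we compare the ranks with the fraction at risk. If $\Hb(t|x)\ge u_*$ and $\|x'-x\|\le h$, then $(\mathcal H.3)$ and \eqref{eq:env} give
\begin{equation}\label{eq:compare}
\big|\log\Hb(t|x')-\log\Hb(t|x)\big|\le B(u_n)\log(e/u_n)\le L.
\end{equation}
By monotonicity in $t$, we deduce that for all $t$ and all $i\in W$,
\begin{equation}\label{eq:compare2}
\Hb(t|X_i)\le e^L\max\{u_*,\Hb(t|x)\}.
\end{equation}
For each integer $j\ge0$ with $2^ju_*<1$, choose $t_j$ with $\Hb(t_j|x)=2^ju_*$. By $(\mathcal H.1)$ and \eqref{eq:compare}, the binomial variable $R(t_j)$ has mean at least $c_1m2^ju_*$. Let $\mathcal E$ be the event that $R(t_j)\ge c_1m2^ju_*/2$ for all these $j$. Chernoff's bound and $mu_*\ge1/r$ yield
\[
\P(\mathcal E^c)\le\sum_{j\ge0}\exp\Big(-\frac{c_12^j}{8r}\Big)\lesssim r^2.
\]
On $\mathcal E$, if $2^ju_*<\Hb(t|x)\le2^{j+1}u_*$, then $R(t)\ge R(t_j)\ge c_1m\Hb(t|x)/4$. Thus $\Hb(t|x)\le\max\{u_*,4R(t)/(c_1m)\}$ for all $t$. Together with \eqref{eq:compare2}, this shows that on $\mathcal E$,
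\begin{equation}\label{eq:two}
R(t)<k_*\ \Rightarrow\ \Hb(t|x)\le u_*,\qquad\quad R(t)\ge k_*\ \Rightarrow\ \max_{i\in W}\Hb(t|X_i)\le\frac{AR(t)}m.
\end{equation}

\noindent\textbf{Part 2}: we bound the variance. Let $\omega(t)$ be the indicator that $R(t)\ge k_*$ and $\max_{i\in W}\Hb(t|X_i)\le AR(t)/m$. This process is predictable and is a function of the public data. If $\omega(Y_i)=1$, then $p(Y_i,X_i)\le La_{R_i}$ by $(\mathcal H.4)$. We condition on the public data and apply Lemma \ref{lem:info}(iii), and then Lemma \ref{lem:info}(i):
\[
S^2\le4L\sum_{k\ge k_*}\frac1{k^2I(a_k)}\le16L\int_{k_*}^\infty\frac{ds}{s^2I(\pi(As/m))}\le\frac{16LA}m\Big(V(u_n)+\frac1{I(1/2)}\Big).
\]
Since $u_n<3/4$, we have $V(u_n)\ge V(3/4)=1/(3I(1/2))$. Hence $S^2\le64LAr^2$.

\medskip
\noindent\textbf{Part 3}: we bound the bias. On $\mathcal E$, \eqref{eq:two} shows that $\omega(t)=\ind_{\{R(t)\ge k_*\}}$, so
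\[
\widehat\Lambda_n(t|x)-\Lambda_T(t|x)=M(t)+\int_0^t\omega(s)\big(\bar\lambda(s)-\lambda_T(s|x)\big)ds-\int_0^t(1-\omega(s))\lambda_T(s|x)ds.
\]
By $(\mathcal H.2)$, the first integral is at most $Lh^\beta=r$ in absolute value. By \eqref{eq:two} and \eqref{eq:tail}, the second is at most $LB(u_*)\le3Lr$. Since $|\widehat F_n-F_T|\le\min(1,|\widehat\Lambda_n-\Lambda_T|)$, Lemma \ref{lem:mart} bounds the risk by $8S^2+2(1+3L)^2r^2+\P(\mathcal E^c)\lesssim r^2$.\hfill\qed

\subsection{Proof of Theorem \ref{th:lower} and of the corollaries}
Keep $r$, $m$ and $h$ as above. We first construct a function $\Delta$ on $(0,1)$ with
\begin{equation}\label{eq:Delta}
0\le\Delta\le\pi,\qquad\int_0^1\Delta(u)\frac{du}u=r,\qquad\int_{u_\pi}^1\Delta(u)^2I(\pi(u))\,du\le\frac1m.
\end{equation}
By Lemma \ref{lem:info}(i), $\zeta(u)=u\pi(u)I(\pi(u))$ is non-decreasing on $(u_\pi,1]$. If $\zeta(u_n)\le1/(mr)$, take $\Delta=\pi\ind_{(0,u_n)}$. The last integral in \eqref{eq:Delta} is then at most $\zeta(u_n)B(u_n)\le1/m$. Otherwise, take
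\[
\Delta(u)=\frac{\ind_{(u_n,1)}(u)}{mr\,u\,I(\pi(u))}.
\]
Then $\Delta/\pi=1/(mr\zeta)\le1$ on $(u_n,1)$, and the two integrals equal $V(u_n)/(mr)=r$ and $V(u_n)/(mr)^2=1/m$.

Let $X$ be uniform on the unit ball centred at $x$. For $j=0,1$, define $P_j$ by
\[
\lambda_T(t|x')=\pi(e^{-t})-j\,\Delta(e^{-t})\Big(1-\frac{\|x'-x\|^\beta}{h^\beta}\Big)_+,\qquad\lambda_C=1-\lambda_T.
\]
As in the lower bound of \cite{EEB}, the public data have the same law under both hypotheses. Here $Y$ is standard exponential and independent of $X$, and $p=\lambda_T$. Conditions $(\mathcal H.1)$, $(\mathcal H.3)$ and $(\mathcal H.4)$ are immediate. Condition $(\mathcal H.2)$ holds with $\Psi(t)=h^{-\beta}\Delta(e^{-t})$, whose integral is $L$. The two values of $\Lambda_T(\infty|x)$ are $B(1)\le L$ and $B(1)-r$, so the cure rates differ by at least $e^{-L}r$.

Let $\P_j$ be the law of the public data and the outputs under $P_j$. Given the public data and the earlier outputs, the channel of the next individual is fixed, and $\delta_i$ is still Bernoulli with mean $p(Y_i,X_i)$. The chain rule, Lemma \ref{lem:info}(ii) and \eqref{eq:Delta} give
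\[
D_{\rm kl}(\P_1\|\P_0)\le nh^d\int_{u_\pi}^1\Delta^2I(\pi)\le\frac{nh^d}m\le1.
\]
By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$. Le Cam's two-point bound then shows that the maximal risk is at least $\frac12(1-2^{-1/2})e^{-L}r\ge e^{-L}r/7$.\hfill\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:test}}: by \eqref{eq:rate}, $u_n$ decreases to $u_\pi$, and $nr_n^{2+d/\beta}=V(u_n)$ increases to the integral in \eqref{eq:test}. This proves the first claim. As $a\downarrow0$, monotone convergence shows that $(1-a)I_Q(a)$ increases to $e^{D_2(Q_1\|Q_0)}-1$. If $D_2$ is bounded on $\Q$, then $I$ is bounded, and \eqref{eq:test} fails whenever $u_\pi=0$. Otherwise $I(a)\to\infty$. Choose a decreasing sequence $0<b_j\le2^{-j-1}$ with $I(b_j)\ge4^j$, and let $\pi=b_j$ on $[2^{-j-1},2^{-j})$ for $j\ge1$. Then $B(u)\le u$, so \eqref{eq:env} holds, and so does \eqref{eq:test}.\hfill\qed

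\medskip
\noindent\textbf{Proof of Corollary \ref{cor:power}}: here $B(u)\asymp u^\kappa$. If $I(a)\asymp\varepsilon a^{g-2}$, equation \eqref{eq:rate} becomes
\[
n\varepsilon\,u_n^{\kappa(2+d/\beta)}\asymp\int_{u_n}^1s^{\kappa(2-g)-2}ds.
\]
For $u_n\le1/2$, the integral is of order $1$, $\log(1/u_n)$ or $u_n^{\kappa(2-g)-1}$ in the three cases that define $\varphi_g$. This gives $r_n\asymp\varphi_g(n\varepsilon)$. If $u_n>1/2$, then $n\varepsilon\lesssim1$ and both sides are of order $1$. By Lemma \ref{lem:examples}, this covers $\Q_\infty$ and $\Q_{\gamma,\varepsilon}$. For $\Q_\alpha$, the function $V$ is a sum of two such terms, with $(g,\varepsilon)=(1,1)$ and $(2,1/v_\alpha)$. The sum is within a factor $2$ of the larger term, so $u_n$ has the order of the larger of the two roots.\hfill\qed

\subsection{Proof of Theorems \ref{th:sharp} and \ref{th:renyi}}
For Theorem \ref{th:sharp}, fix $(\kappa,L)$ and define $u_0$ by
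\begin{equation}\label{eq:u0}
u_0^{2\kappa+1}=\frac{v_\alpha\log n}{2(\kappa+1)L^2n},\qquad\text{so that}\qquad\rho_n=\Big(1+\frac1\kappa\Big)Lu_0^\kappa.
\end{equation}

\subsubsection{Upper bound in Theorem \ref{th:sharp}}
Let $\tau=1/(1+e^\alpha)$ and $\psi(Z)=(Z-\tau)/(1-2\tau)$. Then $\E[\psi|\delta]=\delta$ and $\E[\psi^2|\delta]=v_\alpha+\delta$. Put $J=\lceil\log n\rceil$. The family in \eqref{eq:star} is indexed by the pairs $(\nu,K)$ with $J\nu\in\{1,\dots,J^2\}$, $J\log K\in\mathbb N$ and $\log^2n\le K\le n/e$. There are at most $J^4$ pairs. For each one, set
\[
\omega_k=\min(1,k/K)^{\nu+1},\qquad\sigma^2=\frac{v_\alpha}K\,\frac{2\nu+2}{2\nu+1},\qquad\ell=\frac12\log\frac nK,\qquad\mu=\frac{\sqrt{2\ell}}\sigma.
\]
Since $\omega_k/k\le1/K$, we have $|\mu\xi_i|\lesssim(\log n/K)^{1/2}\le(\log n)^{-1/2}$. The estimator is thus defined for large $n$, and we can take $\vartheta=o(1)$. Moreover $e^{-\ell}/\mu\le(2v_\alpha/n)^{1/2}$, so the sum in \eqref{eq:oracle} is $O(n^{-1/2}\log^4n)=o(\rho_n)$.

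Choose pairs in the grid with $\nu\to\kappa$ and $K\sim nu_0$. The following estimates are uniform on $\mathcal T(\kappa,L)$. Lemma \ref{lem:order} and a Riemann sum give
\[
\mathfrak b\le(1+o(1))Lu_0^\kappa\int_0^1(1-s^{\kappa+1})s^{\kappa-1}ds=(1+o(1))\Big(\frac1\kappa-\frac1{2\kappa+1}\Big)Lu_0^\kappa.
\]
Next, $S^2=\sum_{k=1}^n\omega_k^2k^{-2}(v_\alpha+\E\delta_{(k)})$. The terms in $v_\alpha$ sum to $(1+o(1))\sigma^2$. The other terms sum to $o(1/K)$, as we see by splitting at $k=\sqrt{nK}$ and using Lemma \ref{lem:order}. Since $2\ell\sim(\log n)/(2\kappa+1)\to\infty$, it follows from \eqref{eq:u0} that
\[
2S+\frac{\mu S^2}{2(1-\vartheta)}+\frac\ell\mu=(1+o(1))\,\sigma\sqrt{2\ell}=(1+o(1))\frac{2\kappa+2}{2\kappa+1}Lu_0^\kappa.
\]
The last two displays add up to $(1+o(1))\rho_n$, and \eqref{eq:oracle} proves (i).

\subsubsection{Upper bound in Theorem \ref{th:renyi}}
If $\gamma\ge2$, apply Theorem \ref{th:sharp}(i) with $\alpha=\varepsilon$, since $\Q_\alpha\subset\Q_{\gamma,\alpha}$. Now let $\gamma<2$ and $\kappa_c=1/(2-\gamma)$. We use one label $K$ for each power of two in $[\log n,n]$, and one more label $\star$. Put $z_K=(\log n/K)^{1/\gamma}\le1$ and
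\begin{align*}
w_{K,k}&=\frac1{5\log^2(ek/K)},&a_{K,k}&=\min\Big\{\frac12,\ z_K\Big(\frac{k/K}{\log^4(ek/K)}\Big)^{\kappa_c}\Big\},&&K\le k\le n,\\
w_{\star,k}&=\frac12,&a_{\star,k}&=\frac12\Big(\frac{k/n}{\log^2(en/k)}\Big)^{\kappa_c},&&1\le k\le n.
\end{align*}
Set $w_{K,k}=0$ for $k<K$. For each $k$, the weights sum to at most $\frac12+\frac15\sum_{i\ge0}(1+i\log2)^{-2}<1$.

The individual of rank $k$ draws label $j$ with probability $w_{j,k}$, independently of $\delta$, and returns a blank with the remaining probability. The label is published together with the output $Z$ of the channel $\mathrm{RR}(\tau,\eta)$ of Lemma \ref{lem:examples}(ii) for $a=a_{j,k}$. The resulting channel is in $\Q_{\gamma,\varepsilon}$, because $e^{(\gamma-1)D_\gamma}$ is averaged over the labels.

To define $G_j$, take $\omega_k=\ind_{\{w_{j,k}>0\}}$. Let $\psi_k=(Z-\tau)/(w_{j,k}\eta(1-2\tau))$ if the label is $j$ and $Z$ is not blank, and $\psi_k=0$ otherwise. This decoder is unbiased, and
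\begin{equation}\label{eq:decoder}
-\psi_k\lesssim\frac{a_{j,k}^{2-\gamma}}{w_{j,k}},\qquad\E[\psi_k^2|\delta]\lesssim\frac{a_{j,k}^{1-\gamma}(a_{j,k}+\delta)}{w_{j,k}}.
\end{equation}
By construction,
\begin{equation}\label{eq:budget}
\frac{a_{K,k}^{2-\gamma}}{k\,w_{K,k}}\lesssim\frac{z_K^2}{\log n\,\log^2(ek/K)},\qquad\frac{a_{\star,k}^{2-\gamma}}{k\,w_{\star,k}}\lesssim\frac1{n\log^2(en/k)}.
\end{equation}
Take $(\mu,\ell)=(c\log n/z_K,\ \log n)$ for label $K$ and $(\mu,\ell)=(c\sqrt n,\ 0)$ for label $\star$. If $c=c(\gamma,\varepsilon)$ is small enough, \eqref{eq:decoder} and \eqref{eq:budget} give $\mu\xi_i\ge-1/2$. The sum in \eqref{eq:oracle} is $O(n^{-1/2})$.

Suppose that $\gamma+1/\kappa>2$, that is, $\kappa<\kappa_c$. Choose $K$ with $(K/n)^\kappa\asymp z_K\asymp(\log n/n)^{1/(\gamma+1/\kappa)}$. For $k\ge K$, Lemma \ref{lem:order} gives $\E\delta_{(k)}\lesssim\min\{1,z_K(k/K)^\kappa\}\lesssim a_{K,k}$. Therefore
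\[
S^2\lesssim\frac{z_K^2}{\log n}\sum_{k\ge K}\frac1{k\log^2(ek/K)}\lesssim\frac{z_K^2}{\log n},\qquad\mathfrak b\lesssim z_K,
\]
and the right side of \eqref{eq:oracle} is $O(z_K)$.

If $\kappa>\kappa_c$, choose label $\star$. Then $\E\delta_{(k)}\lesssim a_{\star,k}$, so $S^2\lesssim n^{-1}\sum_{k\le n}1/(k\log^2(en/k))\lesssim1/n$. Also $\mathfrak b\lesssim n^{-\kappa}\le1/n$. The right side of \eqref{eq:oracle} is $O(n^{-1/2})$, which proves (i).

\subsubsection{Lower bounds}
Let $P_0$ have $\lambda_T=0$ and $\lambda_C=1$. It belongs to every class $\mathcal T(\kappa',L')$. Let $P_1$ have $\lambda_T(t)=\Delta(e^{-t})$ and $\lambda_C=1-\lambda_T$, where $0\le\Delta(u)\le\min(1,Lu^\kappa)$. It belongs to $\mathcal T(\kappa,L)$. Under both laws, the variables $U_i=e^{-Y_i}$ are i.i.d.\ uniform. The likelihood ratio of the released data is $\mathcal L=\prod_i(1+\Delta(U_i)y_i(Z_i))$, where $y_i=dQ_1/dQ_0-1$ for the channel used by individual $i$.

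Let $z>1$, and suppose that $\int(1+ay)^zdQ_0\le1+f(a)$ for every admissible channel and every $a\le\sup\Delta$. We integrate out the outputs in reverse order, and then the $U_i$. This gives $\E_0\mathcal L^z\le\exp(n\int_0^1f(\Delta))$. By H\"older's inequality, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:holder}
\P_1(\mathcal A)^z\le\P_0(\mathcal A)^{z-1}\exp\Big(n\int_0^1f(\Delta(u))\,du\Big).
\end{equation}

\noindent\textbf{Part 1}: we prove Theorem \ref{th:sharp}(ii). Fix $c\in(0,1)$ and $z>1$ with $zc^2<1$, and put $\varsigma=1/(4\kappa+2)$. Take
\[
\Delta(u)=cL\min\big(u^\kappa,\ u_0^{\kappa+1}/u\big).
\]
Then $\sup\Delta\to0$. Under $P_1$ we have $F_T(\infty)\sim\int_0^1\Delta(u)\,du/u\sim c\rho_n$, and \eqref{eq:u0} gives
\[
n\int_0^1\Delta^2\le c^2nL^2u_0^{2\kappa+1}\,\frac{2\kappa+2}{2\kappa+1}=2c^2v_\alpha\varsigma\log n.
\]
On $\Q_\alpha$ we have $|y|\le e^\alpha$, $\int y\,dQ_0=0$ and $\int y^2dQ_0\le1/v_\alpha$. By Taylor's formula, we may take $f(a)=(1+o(1))z(z-1)a^2/(2v_\alpha)$.

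Since $P_0$ lies in every class, a nearly adaptive estimator has risk at most $n^{-1/2+o(1)}$ under $P_0$. By Markov's inequality, the event $\mathcal A=\{|\widetilde F_n(\infty)|>\rho_n/\log n\}$ has $\P_0(\mathcal A)\le n^{-\varsigma+o(1)}$. Now \eqref{eq:holder} gives
\[
\P_1(\mathcal A)^z\le n^{(z-1)\varsigma(zc^2-1)+o(1)}\longrightarrow0.
\]
The risk under $P_1$ is therefore at least $(c-o(1))\rho_n$. Letting $c\uparrow1$ proves the claim.

\medskip
\noindent\textbf{Part 2}: we prove Theorem \ref{th:renyi}(ii). Take $z=g$. For $a\le1$,
\[
(1+ay)^g-1-gay\lesssim\min(a^2y^2,a^g|y|^g)\le a^g\min(y^2,|y|^g).
\]
By \eqref{eq:moment}, we may take $f(a)=c_2a^g$ for a constant $c_2$. Let $\Delta(u)=Lu^\kappa\ind_{\{u\le u_1\}}$ with $u_1^{1+\kappa g}=c\log n/n$. The exponential in \eqref{eq:holder} is then at most $n^{cc_2L^g}$.

Let $\mathcal A=\{|\widetilde F_n(\infty)|>n^{-1/(g+1/\kappa)}\}$. Since $g+1/\kappa>2$, near adaptivity at any $\kappa'>\kappa$ gives $\P_0(\mathcal A)\le n^{-\varsigma}$ for some $\varsigma>0$ and all large $n$. For $c$ small enough, \eqref{eq:holder} yields $\P_1(\mathcal A)\to0$. Under $P_1$ we have $F_T(\infty)\asymp u_1^\kappa\asymp(\log n/n)^{1/(g+1/\kappa)}$, which is of larger order than the threshold in $\mathcal A$. The claim follows.\hfill\qed

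\begin{thebibliography}{MRSZ24}
\bibitem[BL96]{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. {\em Ann. Statist.}, 24:2524--2535, 1996.
\bibitem[CL97]{CL} K.~Chen and S.-H. Lo. On the rate of uniform convergence of the product-limit estimator: strong and weak laws. {\em Ann. Statist.}, 25:1050--1087, 1997.
\bibitem[DL91]{DL} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. {\em Ann. Statist.}, 19:668--701, 1991.
\bibitem[DR18]{DR} J.~C. Duchi and F.~Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756, 2018.
\bibitem[EEB23]{EEB} M.~Eg\'ea and M.~Escobar-Bach. Local differential privacy in survival analysis using private failure indicators. arXiv:2311.01303, 2023.
\bibitem[Gil83]{Gill} R.~D. Gill. Large sample behaviour of the product-limit estimator on the whole line. {\em Ann. Statist.}, 11:49--58, 1983.
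\bibitem[HY25]{HY} E.~K.~H. Hung and Y.~Yu. Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640, 2025.
\bibitem[Iss26]{Iss} Y.~Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.
\bibitem[KOV16]{KOV} P.~Kairouz, S.~Oh and P.~Viswanath. Extremal mechanisms for local differential privacy. {\em J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Lep90]{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem[LS97]{LS} O.~V. Lepski and V.~G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. {\em Ann. Statist.}, 25:2512--2546, 1997.
\bibitem[Mir17]{Mir} I.~Mironov. R\'enyi differential privacy. In {\em IEEE Computer Security Foundations Symposium}, 2017.
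\bibitem[MR06]{MR} N.~Meinshausen and J.~Rice. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. {\em Ann. Statist.}, 34:373--393, 2006.
\bibitem[MRSZ24]{MRSZ} R.~Maller, S.~Resnick, S.~Shemehsavar and M.~Zhao. Mixture cure model methodology in survival analysis: some recent results for the one-sample case. {\em Stat. Surv.}, 18:82--138, 2024.
\bibitem[MZ92]{MZ} R.~A. Maller and S.~Zhou. Estimating the proportion of immunes in a censored sample. {\em Biometrika}, 79:731--739, 1992.
\bibitem[RS20]{RS} A.~Rohde and L.~Steinberger. Geometrizing rates of convergence under local differential privacy constraints. {\em Ann. Statist.}, 48:2646--2670, 2020.
\bibitem[Shv26]{Shv} A.~Shvets. The critical R\'enyi order for sharp minimax channel design. arXiv:2603.21197, 2026.
\bibitem[WSR24]{WR} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. {\em J. R. Stat. Soc. Ser. B}, 86:1--27, 2024.
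\bibitem[XCF26]{XCF} Y.~Xiong, L.-P. Chen and L.~Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.
\bibitem[XP14]{XP} J.~Xu and Y.~Peng. Nonparametric cure rate estimation with covariates. {\em Canad. J. Statist.}, 42:1--17, 2014.
\bibitem[ZMS$^+$25]{Zhao} P.~Zhao, C.~Ma, L.~Shen, S.~Wang and R.~Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.
\end{thebibliography}

\end{document}
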